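# Optimal Rates in One Pass and Near-Optimal Memory for Nyström Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resources that a Nyström stochastic gradient method needs to learn at the minimax rate. Let $\zeta$ and $\gamma$ be the regularity and capacity exponents, and let $\beta=2\zeta+\gamma+1$. For $0\le\zeta\le1/2$, Lin and Rosasco obtained the rate $n^{-(2\zeta+1)/\beta}\log n$ with working memory of order $n^{2/\beta}$, in addition to the sample. Later methods reduced the working memory to $n^{2\gamma/\beta}$. We give a preconditioned method that attains the rate without the logarithm, with high probability, and reads each example at most once. Up to logarithmic factors, it uses memory $n^{\gamma/\beta}$ and time $n^{1+\gamma/\beta}$, including the selection of the Nyström points. We prove matching lower bounds on both resources for learners that access the inputs through the kernel. The error and memory results extend to all $\zeta>-\gamma/2$, where the optimal memory exponent is $\gamma\max(1,\zeta+1/2)/\beta$.

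## 1 Introduction

A supervised learning algorithm turns $n$ input-output pairs into a rule for predicting new outputs. For kernel methods with the square loss, the best possible accuracy is well understood [3, 5]. The classical estimators that attain it work with an $n\times n$ kernel matrix, which limits the size of the problems they can handle.

Nyström subsampling restricts the estimator to the span of $m\ll n$ kernel functions [17]. Lin and Rosasco [13] combined it with mini-batch stochastic gradients. They proved that the resulting method, NySGM, is statistically optimal up to a logarithm. Leverage score sampling and preconditioning have since lowered the subsampling level and the running time [12, 16, 18]. These methods all store and factorize an $m\times m$ matrix, and the fastest of them also revisit the sample. Their training memory is therefore quadratic in the size of the predictor they return.

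In this paper we show that linear memory suffices for every bounded kernel. We modify NySGM in two ways. First, the Nyström points are selected from the stream by repeated random thinning. Second, the gradient steps are preconditioned, so that only $O(\log n)$ steps on fresh mini-batches are needed. Neither part stores a matrix. For example, if we only assume bounded outputs and the existence of a risk minimizer, the method reaches error $O(n^{-1/2})$ in time $O(n^{3/2}\log n)$ and memory $O(\sqrt n\log n)$. The implementations in [13] use memory at least of order $n$.

We complement the upper bounds with two lower bounds. In the range of exponents treated in [13], they show that one algorithm is simultaneously optimal in error and, up to logarithms, in memory and kernel evaluations.

Section 2 describes the problem and the method. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 contains the proofs.

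## 2 Learning with a Streaming Nyström Stochastic Gradient Method

### 2.1 Learning Problems

The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from a distribution $\rho$ on $X\times\mathbb R$ and arrive one at a time. Let $K$ be a kernel on $X$ with reproducing kernel Hilbert space $H_K$, and write $K_x=K(x,\cdot)$. The risk of $f$ is $\mathcal E(f)=\int(f(x)-y)^2d\rho$.

Let $L^2_\rho$ be the $L^2$ space of the marginal $\rho_X$, with norm $\|\cdot\|_\rho$. Let $f_{\mathcal H}$ be the projection of $f_\rho(x)=\mathbb E[y|x]$ onto the closure of $H_K$ in $L^2_\rho$. The excess risk of $f\in H_K$ is
$$\mathcal E(f)-\inf_{H_K}\mathcal E=\|f-f_{\mathcal H}\|_\rho^2 .$$

### 2.2 The Method

A *dictionary* is a list of inputs $\tilde x_1,\dots,\tilde x_s$ with positive weights $w_1,\dots,w_s$. It defines
$$\mathbf K=\big(\sqrt{w_iw_j}\,K(\tilde x_i,\tilde x_j)\big)_{i,j},\qquad \mathbf k(x)=\big(\sqrt{w_i}\,K(\tilde x_i,x)\big)_i,\qquad f_{\mathbf a}(x)=\mathbf a^\top\mathbf k(x).$$
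For $0<\tau\le1$, Subsection 2.3 specifies a matrix $\mathbf B_\tau$, which is a function of $\mathbf K$, such that
$$\tfrac12(\mathbf K+\tau I)^{-1}\preceq\mathbf B_\tau\preceq(\mathbf K+\tau I)^{-1}\qquad\text{whenever }\|\mathbf K\|\le2. \tag{2.1}$$

The parameters are two scales $0<\mu\le\lambda\le1$, a number of epochs $J$, and a confidence level $\delta\in(0,1)$. Assume $n\ge3$. With $C_0$ a sufficiently large absolute constant, set
$$\ell=\log\frac n\delta,\qquad n_0=\Big\lceil \frac{C_0\ell}{\mu}\Big\rceil,\qquad \alpha=\frac1{C_0\ell},\qquad q=\lceil\alpha^{-2}\rceil .$$

**Algorithm 1 (subsampling).** Start with an empty dictionary and buffer size $m=1$. Append $x_1,\dots,x_{n_0}$ one by one, each with weight $1/n_0$. Whenever the dictionary reaches $m$ entries, perform the following *round*.

1. Draw $q$ independent uniform vectors $\epsilon\in\{\pm1\}^m$, one after another. Let $h_i$ be the average of $\epsilon_i(\mathbf K\mathbf B_\mu\epsilon)_i$ over these draws.
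2. For each entry with $h_i\le\alpha$, toss a fair coin, and either delete the entry or double its weight.
3. If fewer than $m/8$ entries were deleted, double $m$.

The dictionary is then frozen. Put
$$\theta=\frac{31}{32},\qquad T=\lceil32\log n\rceil,\qquad b_t=\Big\lceil\frac{n}{128J}\Big(\theta^{T-t}+\frac1T\Big)\Big\rceil .$$

**Algorithm 2 (gradient steps).** Let $\mathbf c_0=0$. In epoch $j=1,\dots,J$, start from $\mathbf a_0=\mathbf c_{j-1}$ and compute, for $t=1,\dots,T$,
$$\mathbf a_t=\mathbf a_{t-1}-\tfrac34\mathbf B_\lambda\mathbf B_\mu\Big[\frac1{b_t}\sum_{(x,y)}\big(f_{\mathbf a_{t-1}}(x)-y\big)\mathbf k(x)+\lambda(\mathbf K+\mu I)(\mathbf a_{t-1}-\mathbf c_{j-1})\Big]. \tag{2.2}$$
The sum runs over the next $b_t$ unread examples. End the epoch with $\mathbf c_j=\mathbf a_T$. The output is $\hat f=f_{\mathbf c_J}$.

The subsampling level is not an input, since Algorithm 1 finds it. Except when describing a particular round, we write $m$ for the final buffer size.

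### 2.3 Numerical Realizations

Time counts kernel evaluations and exact arithmetic operations. Memory counts stored inputs and real numbers.

We never store $\mathbf K$. By recomputing its entries, we obtain a product $\mathbf K\mathbf v$ in time $O(s^2)$ and memory $O(s)$. There are two cases for $\mathbf B_\tau$.

- If $s\le\tau^{-1/2}$, take $\mathbf B_\tau=(\mathbf K+\tau I)^{-1}$. The conjugate gradient method applies it with at most $s$ products.
- Otherwise take $\mathbf B_\tau=\frac34\pi(\mathbf K)$, where $\pi$ is the polynomial of degree $O(\tau^{-1/2})$ from the Chebyshev iteration that satisfies $|1-(\sigma+\tau)\pi(\sigma)|\le1/3$ on $[0,2]$.

Both choices satisfy (2.1), and both iterations keep a constant number of vectors. The scores $h_i$ and the sum in (2.2) are accumulated term by term. Hence **the whole procedure stores $O(m)$ inputs and $O(m)$ numbers**.

The buffer sizes of all rounds sum to at most $10n_0$. Indeed, a round that does not double the buffer deletes at least an eighth of it, and the remaining rounds have distinct sizes that are powers of two not exceeding $n_0$. So Algorithm 1 takes time $O(qn_0m\min(m,\mu^{-1/2}))$.

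Algorithm 2 spends $O(m)$ per example and makes $2JT$ solver calls of dimension at most $\min(m,n_0)$. For fixed $J$, the total time is therefore
$$O\big(nm+\ell^3\mu^{-1}m\min(m,\mu^{-1/2})\big). \tag{2.3}$$

## 3 Generalization Error and Complexity Bounds

The following assumption is in force throughout. Any bounded kernel can be rescaled to satisfy its normalization.

**Assumption 1.** $H_K$ is separable, $K$ is measurable, and $K(x,x)\le1$ for all $x$.

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the constants in the stated assumptions. In particular, it does not depend on $n,\delta,\lambda,\mu$. Our first result concerns the setting of [13, Theorem 3.1].

**Theorem 3.1.** *Suppose that $|y|\le M$ and that the risk has a minimizer in $H_K$ of norm at most $R$. Let $J=1$, $\lambda=\mu=n^{-1/2}$ and $n\ge C\ell^4$. With probability at least $1-\delta$,*
$$\mathcal E(\hat f)-\inf_{H_K}\mathcal E\lesssim n^{-1/2}\log\frac2\delta,$$
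*the memory is $O(\sqrt n\,\ell)$, and the time is $O(n^{3/2}\ell+n^{5/4}\ell^4)$.*

For faster rates we need the usual operators. Let $\mathcal I:H_K\to L^2_\rho$ be the inclusion, and put $\mathcal T=\mathcal I^*\mathcal I$ and $\mathcal L=\mathcal I\mathcal I^*$. The effective dimension is $\mathcal N(\lambda)=\operatorname{tr}(\mathcal T(\mathcal T+\lambda I)^{-1})$.

**Assumption 2.** Almost surely, $|f_{\mathcal H}(x)|\le M$ and $\mathbb E[|y|^p\,|\,x]\le p!\,M^p$ for all integers $p\ge2$.

**Assumption 3.** For some $\zeta>-1/2$, we have $f_{\mathcal H}=\mathcal L^{r}g$ with $r=\zeta+1/2$ and $\|g\|_\rho\le R$.

**Assumption 4.** For some $\gamma\in[0,1]$, we have $\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

The assumptions of [13] imply these, with a different $M$. For $\zeta\ge0$, Assumption 3 is the source condition used there, and it makes $f_{\mathcal H}$ bounded. Negative $\zeta$ allows $f_{\mathcal H}\notin H_K$. Assumption 4 always holds with $\gamma=c_\gamma=1$.

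**Theorem 3.2.** *Under Assumptions 2 and 3, let $J=\lceil r\rceil$, $0<\mu\le\lambda\le1$ and $n\mu\ge C\ell^2$. Then the method reads at most $n$ examples, each once. With probability at least $1-\delta$ over the sample and the algorithm,*
$$\mathcal E(\hat f)-\inf_{H_K}\mathcal E\lesssim\lambda^{2\zeta+1}+\mu^2+\frac{\mathcal N(\lambda)+1}{n}\log\frac2\delta \tag{3.1}$$
*and*
$$m\le120\,C_0\,(\mathcal N(\mu)+1)\,\ell. \tag{3.2}$$
*The memory is $O(m)$ and the time is given by (2.3).*

The three terms in (3.1) come from regularization, subsampling and noise. Balancing them gives the main rate.

**Corollary 3.3.** *Under Assumptions 2–4, let $\beta=2\zeta+\gamma+1>1$ and $J=\lceil r\rceil$. Define*
$$\lambda_n=n^{-1/\beta},\qquad \mu_n=\lambda_n^{\max(1,r)},\qquad m_n=n^{\gamma\max(1,r)/\beta}.$$
*Take $(\lambda,\mu)=(\lambda_n,\mu_n)$, with $n$ large enough that $n\mu_n\ge C\ell^2$. With probability at least $1-\delta$,*
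$$\mathcal E(\hat f)-\inf_{H_K}\mathcal E\lesssim n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}\log\frac2\delta,$$
*and the memory is $O(m_n\ell)$. If $\zeta\ge0$, the time is $O(nm_n\ell^5)$ on the same event.*

The theorem also describes what can be achieved with less memory.

**Corollary 3.4.** *In the setting of Corollary 3.3, let $\gamma>0$ and $s\ge C\ell$. For suitable $\lambda$ and $\mu$, with probability at least $1-\delta$ we have $m\le s$ and*
$$\mathcal E(\hat f)-\inf_{H_K}\mathcal E\lesssim n^{-2r/\beta}\log\frac2\delta+\Big(\frac\ell s\Big)^{2\min(r,1)/\gamma}.$$

The rate $n^{-2r/\beta}$ is known to be minimax optimal for $\zeta\ge0$ [3, 5]. We next show that the resources are necessary too.

A *kernel learner* may read all outputs and use randomness, but it accesses the inputs only by adaptively requesting values $K(x_i,x_j)$. It keeps $s$ of the inputs and returns a predictor
$$x\mapsto F\big(K(x,x),K(x,\tilde x_1),\dots,K(x,\tilde x_s)\big), \tag{3.3}$$
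where $F$ is an arbitrary function of its choice. There is no limit on its passes or arithmetic. NySGM, Nyström ridge regression and our method are all kernel learners.

**Theorem 3.5.** *Let $\zeta>-1/2$ and $\gamma\in(0,1]$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ satisfying Assumptions 1–4 with $M=R=1$ and $c_\gamma=2$. There is $c=c(\zeta,\gamma)>0$ such that the following hold.*

*I) For each $s\ge1$ there is a pair in $\mathcal P$ on which every predictor (3.3), for any points $\tilde x_i\in X$ and any $F$, has excess risk at least $c\,s^{-2\min(r,1)/\gamma}$.*

*II) Let $0<\varepsilon\le c$. Suppose that a kernel learner, with any sample size, requests at most $c\,\varepsilon^{-1-\gamma/r}$ kernel values and keeps at most $c\,\varepsilon^{-1-\gamma/(2r)}$ inputs. Then, on some pair in $\mathcal P$, its excess risk is at least $\varepsilon$ with probability at least $1/8$.*

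Three consequences follow.

First, Part I shows that Corollary 3.4 is sharp up to the factor $\ell$ in the memory. In particular, the minimax rate requires keeping $\gtrsim m_n$ inputs.

Second, take $\varepsilon$ of order $n^{-2r/\beta}$ in Part II. A rate-optimal learner that keeps $o(n)$ inputs then needs $\gtrsim n^{1+\gamma/\beta}$ kernel evaluations. For $0\le\zeta\le1/2$, this matches the time in Corollary 3.3 up to logarithms.

Third, Lin and Rosasco conjectured that another subsampling scheme could give optimal rates for $\zeta>1/2$. Lin and Cevher [12] achieved this with a level that can be larger than the original one. Our results show that the original level $O(n^{1/\beta}\log n)$ is enough for some scheme if and only if $\gamma(\zeta+1/2)\le1$.

## 4 Discussions

Table 1 compares methods that need only kernel evaluations and attain the optimal rate, possibly up to a logarithm.

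| Method | Passes | Working memory | Time |
|---|---|---|---|
| NySGM [13, Corollary 3.3 (II)] | $n^{(1-\gamma)/\beta}$ | $n^{2/\beta}$ | $n^{(2\zeta+3)/\beta}$ |
| Nyström ridge regression with leverage scores [4, 17] | $O(1)$ | $n^{2\gamma/\beta}$ | $n^{1+2\gamma/\beta}$ |
| FALKON with leverage scores [16, 18] | $\log n$ | $n^{2\gamma/\beta}$ | $n^{1+\gamma/\beta}$ |
| **Corollary 3.3** | $1$ | $n^{\gamma/\beta}$ | $n^{1+\gamma/\beta}$ |
| Lower bound, Theorem 3.5 | any | $n^{\gamma/\beta}$ | $n^{1+\gamma/\beta}$ |

*Table 1. Costs for $0\le\zeta\le1/2$. Logarithms are omitted from memory and time. Multi-pass methods also need the sample to remain available.*

The closest statistical results are those of Lin and Cevher [12]. Their projected regularized estimators attain the rate of Corollary 3.3 over the same range of exponents, with about $m_n$ points sampled by leverage scores. They also analyze projected stochastic gradients. Wang and Wang [22] enlarge the range under an embedding condition. Thus the rate and the sufficient size of the predictor were known. Our contribution is that training, including point selection, fits in the memory of that predictor and takes one pass, together with the lower bounds. To our knowledge, no earlier method for general kernels attains these rates with memory linear in the effective dimension.

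Several other approaches aim at small memory.

- Online Nyström forecasters [10] use one pass but maintain a matrix of quadratic size.
- EigenPro 3 [1] has memory linear in the number of centers. We know of no minimax guarantee for it.
- Stochastic gradients with random features [6] require an explicit bounded feature representation and about $n^{(1+2\gamma\zeta)/\beta}$ features for $0\le\zeta\le1/2$. This exponent equals ours at $(\zeta,\gamma)=(0,1)$ and is larger elsewhere.
- Sieve stochastic gradient descent [23] has nearly optimal memory on Sobolev ellipsoids, given a suitable basis in advance. In our setting the relevant basis depends on the unknown $\rho_X$.

Our construction borrows several ideas. The preconditioner is a damped version of the FALKON preconditioner [18]. The damping lets us apply it with a solver of constant relative accuracy. Repeated thinning and its martingale analysis come from Kyng et al. [11] and, for kernels, Calandriello et al. [4]. Estimating leverage scores by linear solves with random right-hand sides goes back to [19], and we use the diagonal estimator of [2]. Geometrically growing batches appear in [9], and the epochs implement iterated Tikhonov regularization, as in [12]. Block kernels were used in [7, 8] to prove query lower bounds for empirical optimization problems. Part II of Theorem 3.5 adapts that idea to excess risk.

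The results have some limits. The memory bounds differ by one logarithm, and we claim optimal time only for $0\le\zeta\le1/2$. As in [13], the tuning depends on $\zeta$ and $\gamma$. We have not optimized constants or analyzed rounding errors. Finite termination of conjugate gradients matters only for the time bound when $2\zeta+\gamma<1/2$. Using the Chebyshev iteration throughout leaves the error and memory bounds unchanged and replaces the minimum in (2.3) by $\mu^{-1/2}$.

## 5 Proofs

### 5.1 Notation

For a positive operator $\mathcal A$, write $\mathcal A_\tau=\mathcal A+\tau I$. Given a dictionary, define $Z:H_K\to\mathbb R^s$ by $(Zf)_i=\sqrt{w_i}f(\tilde x_i)$, and put
$$\mathcal S=Z^*Z=\sum_iw_iK_{\tilde x_i}\otimes K_{\tilde x_i}.$$
Then $\mathbf K=ZZ^*$, $\mathbf k(x)=ZK_x$ and $f_{\mathbf a}=Z^*\mathbf a$. Assumption 1 gives $\|\mathcal L\|=\|\mathcal T\|\le\operatorname{tr}\mathcal T\le1$.

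### 5.2 Preliminary Inequalities

We use four known concentration results.

**Lemma 5.1** ([15]). *Let $\chi_1,\dots,\chi_b$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|\chi_1\|^p\le p!\,\sigma^2B^{p-2}$ for all integers $p\ge2$. For an absolute constant $C$ and every $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big\|\frac1b\sum_i\chi_i-\mathbb E\chi_1\Big\|\le C\Big(\sigma\sqrt{\frac ub}+\frac{Bu}b\Big).$$

**Lemma 5.2** ([21, Chapter 7], [14]). *Let $\Xi_1,\dots,\Xi_b$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose $\|\Xi_1\|\le B$ and $\mathbb E\Xi_1^2\preceq V$ with $V$ trace class. With probability at least $1-\delta'$,*
$$\Big\|\frac1b\sum_i\Xi_i\Big\|\le\frac{2Bu}{3b}+\sqrt{\frac{2\|V\|u}b},\qquad u=\log\frac{8\operatorname{tr}V}{\|V\|\delta'}.$$

**Lemma 5.3** ([21, Chapter 5]). *For independent $d\times d$ matrices $0\preceq W_i\preceq BI$ with sum $W$,*
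$$\Pr(\|W\|\ge u)\le d\exp\big(((e-1)\|\mathbb EW\|-u)/B\big).$$

**Lemma 5.4** ([20]). *Let $(Y_k)$ be a martingale of symmetric $d\times d$ matrices, with $Y_0=0$ and increments of norm at most $B$. Let $V_k$ be its predictable quadratic variation. Then*
$$\Pr\big(\exists k:\ \|Y_k\|\ge u,\ \|V_k\|\le\sigma^2\big)\le2d\exp\Big(-\frac{u^2/2}{\sigma^2+Bu/3}\Big).$$

### 5.3 Subsampling Error

**Proposition 5.5.** *Let $n_0\le n$. With probability at least $1-\delta/2$, Algorithm 1 satisfies (3.2) and returns a dictionary with*
$$-\tfrac14\mathcal T_\mu\preceq\mathcal S-\mathcal T\preceq\tfrac14\mathcal T_\mu. \tag{5.1}$$

*Proof.* **Step 1: the unthinned inputs.** Let $\mathcal A=n_0^{-1}\sum_{i\le n_0}K_{x_i}\otimes K_{x_i}$ and $\phi_i=\mathcal T_\mu^{-1/2}K_{x_i}$. Then $\|\phi_i\|^2\le1/\mu$ and $\mathbb E\|\phi_i\|^2=\mathcal N(\mu)$.

Apply Lemma 5.2 to $\phi_i\otimes\phi_i-\mathcal T\mathcal T_\mu^{-1}$ with $B=1/\mu$ and $V=\mu^{-1}(\mathcal T\mathcal T_\mu^{-1}+P)$, where $P$ is any rank-one orthogonal projection. We have $1/\mu\le\|V\|\le2/\mu$ and $\operatorname{tr}V/\|V\|\le1+1/\mu\le2n$. For large $C_0$, with probability at least $1-\delta/8$,
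$$-\tfrac1{10}\mathcal T_\mu\preceq\mathcal A-\mathcal T\preceq\tfrac1{10}\mathcal T_\mu. \tag{5.2}$$
Lemma 5.3 with $d=1$ gives $n_0^{-1}\sum_i\|\phi_i\|^2\le2\mathcal N(\mu)+1$, except with probability $e^{-n_0\mu}\le\delta/8$. On both events,
$$\operatorname{tr}(\mathcal A\mathcal A_\mu^{-1})\le\bar N:=3(\mathcal N(\mu)+1).$$
From now on, condition on inputs for which these bounds hold.

**Step 2: a stopped martingale.** Put $\psi_i=\mathcal A_\mu^{-1/2}K_{x_i}$ and form the block-diagonal matrices
$$\Phi_i=(\psi_i\otimes\psi_i)\oplus\big(\|\psi_i\|^2/\bar N\big)$$
on $\operatorname{span}\{\psi_i\}\oplus\mathbb R$. This space has dimension at most $n+1$. We have $\|\Phi_i\|=\|\psi_i\|^2$ and $n_0^{-1}\sum_i\Phi_i\preceq I$. The scalar block will control the size of the dictionary.

Index the weights by $i\le n_0$, giving unread inputs weight $1/n_0$ and deleted inputs weight $0$. Then
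$$Y=\sum_{i\le n_0}(w_i-1/n_0)\Phi_i$$
starts at zero and changes only at coin tosses, by $\pm w_i\Phi_i$. It is thus a martingale indexed by the tosses.

In a given round, let $\mathbf G=\mathbf K\mathbf B_\mu$. Call the round *accurate* if $|h_i-\mathbf G_{ii}|\le\frac12\sqrt{\alpha\mathbf G_{ii}}$ for every entry. Stop the martingale before the tosses of the first inaccurate round, or just after the first toss that gives $\|Y\|>1/10$, whichever comes first.

**Step 3: one round.** Consider a round that starts before stopping. The two blocks of $Y$ show that the current dictionary satisfies
$$\mathcal S\preceq\mathcal A+\tfrac1{10}\mathcal A_\mu,\qquad\operatorname{tr}(\mathcal A_\mu^{-1}\mathcal S)\le\tfrac{11}{10}\bar N.$$
In particular $\|\mathbf K\|\le2$, so (2.1) applies and $0\preceq\mathbf G\preceq I$. Since $\mathbf K(\mathbf K+\mu I)^{-1}=Z\mathcal S_\mu^{-1}Z^*$,
$$\mathbf G_{ii}\ge\tfrac12w_i\langle K_{x_i},\mathcal S_\mu^{-1}K_{x_i}\rangle\ge\tfrac5{11}w_i\|\Phi_i\|. \tag{5.3}$$
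Let $\Pi$ be the spectral projection of $\mathcal A$ onto $[0,\mu]$. Then $I-\Pi$ has rank at most $2\bar N$, and $\Pi/\mu\preceq2\mathcal A_\mu^{-1}$. Therefore
$$\operatorname{tr}\mathbf G\le\operatorname{tr}(\mathcal S\mathcal S_\mu^{-1})\le2\bar N+\operatorname{tr}(\Pi\mathcal S)/\mu\le5\bar N. \tag{5.4}$$

Given the past, $h_i-\mathbf G_{ii}$ is a linear combination of independent signs. Its squared coefficients sum to $q^{-1}\sum_{k\ne i}\mathbf G_{ik}^2\le\mathbf G_{ii}/q$. By Hoeffding's inequality, the round is inaccurate with probability at most $2ne^{-q\alpha/8}$.

Suppose that the round is accurate. If $h_i\le\alpha$, then $\mathbf G_{ii}\le2\alpha$. By (5.3), every entry that receives a toss satisfies
$$w_i\|\Phi_i\|\le5\alpha. \tag{5.5}$$
If $h_i>\alpha$, then $\mathbf G_{ii}>\alpha/2$. By (5.4), there are at most $10\bar N/\alpha$ such entries. So if the current buffer size $m$ is at least $m_0:=20\bar N/\alpha$, at least $m/2$ coins are tossed. Hoeffding's inequality then bounds the probability of doubling the buffer by $e^{-m/16}\le e^{-m_0/16}$.

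**Step 4: quadratic variation.** Assign to each input in advance its own infinite sequence of fair coins. Let $j_i^*$ be the number of doubling outcomes before the first deletion outcome. These variables are independent, and $\Pr(j_i^*\ge j)=2^{-j}$.

A toss at weight $2^j/n_0$ can occur only if $j\le j_i^*$. By (5.5), the predictable quadratic variation of the stopped martingale is dominated by $W=\sum_iW_i$, where
$$W_i=\sum_{j\ge0:\ 2^j\|\Phi_i\|\le5\alpha n_0}\mathbf 1\{j\le j_i^*\}\,\frac{4^j}{n_0^2}\Phi_i^2 .$$
The $W_i$ are independent. Summing geometric series gives $\|W_i\|\le34\alpha^2$ and $\mathbb EW_i\preceq10\alpha\Phi_i/n_0$. Hence $\|\mathbb EW\|\le10\alpha$, and Lemma 5.3 yields
$$\Pr(\|W\|>30\alpha)\le(n+1)e^{-1/(3\alpha)}.$$
Apply Lemma 5.4 with $B=5\alpha$, $\sigma^2=30\alpha$ and $u=1/10$. The probability that $\|W\|\le30\alpha$ and the stopped martingale ever has norm above $1/10$ is at most $2(n+1)e^{-1/(7000\alpha)}$.

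**Step 5: conclusion.** There are at most $n$ rounds, and $1/\alpha=C_0\log(n/\delta)$. For a large absolute $C_0$, the failure probabilities in Steps 3 and 4 therefore sum to at most $\delta/4$.

Outside these events, the martingale is never stopped and $m\le2m_0$, which is (3.2). At the end all $n_0$ inputs have been read, so $\pm(\mathcal S-\mathcal A)\preceq\frac1{10}\mathcal A_\mu\preceq\frac{11}{100}\mathcal T_\mu$. Combining this with (5.2) gives (5.1). ∎

### 5.4 Error Decomposition

In Subsections 5.4–5.6, assume the hypotheses of Theorem 3.2 and fix a dictionary satisfying (5.1). Then
$$\|\mathbf K\|\le2,\qquad\mathcal T_\mu\preceq\tfrac43\mathcal S_\mu,\qquad\pm(\mathcal T-\mathcal S)\preceq\tfrac13\mathcal S_\mu. \tag{5.6}$$
Define
$$U=\mathcal IZ^*,\qquad\mathbf D=\mathbf K+\mu I,\qquad\mathbf H=U^*U+\lambda\mathbf D,\qquad\tilde{\mathcal L}=U\mathbf D^{-1}U^*.$$
We compare the epochs with the population sequence
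$$\mathbf c_0^*=0,\qquad\mathbf c_j^*=\mathbf H^{-1}\big(U^*f_{\mathcal H}+\lambda\mathbf D\mathbf c_{j-1}^*\big).$$
Put $e_j=f_{\mathcal H}-U\mathbf c_j^*$ and $\Delta_j=\|\mathbf H^{1/2}(\mathbf c_j-\mathbf c_j^*)\|$. Since $U^*U\preceq\mathbf H$,
$$\|\hat f-f_{\mathcal H}\|_\rho\le\|e_J\|_\rho+\Delta_J. \tag{5.7}$$
The first term is the projected bias and the second is the sample variance.

We record some identities used for both. As $Z^*\mathbf D^{-1}Z=I-\mu\mathcal S_\mu^{-1}$, (5.6) gives
$$0\preceq\mathcal L-\tilde{\mathcal L}=\mu\,\mathcal I\mathcal S_\mu^{-1}\mathcal I^*\preceq\tfrac43\mu I,\qquad\|\mathbf D^{-1/2}\mathbf k(x)\|\le1. \tag{5.8}$$
Moreover, $U^*\tilde{\mathcal L}_\lambda=\mathbf H\mathbf D^{-1}U^*$, so $\mathbf H^{-1}U^*=\mathbf D^{-1}U^*\tilde{\mathcal L}_\lambda^{-1}$. It follows that
$$\mathbf c_j^*-\mathbf c_{j-1}^*=\mathbf H^{-1}U^*e_{j-1}=\mathbf D^{-1}U^*\tilde{\mathcal L}_\lambda^{-1}e_{j-1},\qquad e_j=\lambda^j\tilde{\mathcal L}_\lambda^{-j}f_{\mathcal H}. \tag{5.9}$$

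### 5.5 Projected Bias

Let $\Lambda=\lambda^{\min(\zeta,0)}\ge1$.

**Proposition 5.6.** *We have $\|e_J\|_\rho\lesssim\lambda^r+\mu$. For $1\le j\le J$, we also have $\|e_j\|_\rho\lesssim\sqrt\lambda\,\Lambda$ and $\|e_j\|_\infty\lesssim\Lambda$.*

*Proof.* Write $r=J-1+r'$ with $r'\in(0,1]$. Both $\mathcal L$ and $\tilde{\mathcal L}$ have norm at most one. By (5.8) and $\mu\le\lambda$,
$$\|\mathcal L^{J-1}-\tilde{\mathcal L}^{J-1}\|\le\tfrac43(J-1)\mu,\qquad\|\tilde{\mathcal L}_\lambda^{-1}\mathcal L_\lambda\|\le\tfrac73.$$
Replace the factor $\mathcal L^{J-1}$ of $\mathcal L^r$ by $\tilde{\mathcal L}^{J-1}$, and use $\|\mathcal L_\lambda^{-1}\mathcal L^{r'}\|\le\lambda^{r'-1}$. This gives
$$\|\lambda^J\tilde{\mathcal L}_\lambda^{-J}\mathcal L^r\|\le\tfrac43(J-1)\mu+\lambda^J\|\tilde{\mathcal L}_\lambda^{-1}\mathcal L^{r'}\|\le\tfrac43(J-1)\mu+\tfrac73\lambda^r.$$
The first claim follows from (5.9) and Assumption 3.

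Next, $\mathcal L_\lambda\preceq\frac73\tilde{\mathcal L}_\lambda$ implies
$$\|\tilde{\mathcal L}_\lambda^{-1/2}f_{\mathcal H}\|_\rho\le2R\|\mathcal L_\lambda^{-1/2}\mathcal L^r\|\le2R\Lambda.$$
By (5.9), we obtain $\|e_j\|_\rho\le2R\sqrt\lambda\,\Lambda$ and
$$\|\mathbf D^{1/2}(\mathbf c_j^*-\mathbf c_{j-1}^*)\|=\|\tilde{\mathcal L}^{1/2}\tilde{\mathcal L}_\lambda^{-1}e_{j-1}\|_\rho\le2R\Lambda.$$
The second part of (5.8) now gives $|f_{\mathbf c_j^*}(x)|\le2jR\Lambda$. Since $|f_{\mathcal H}|\le M$, the last claim follows. ∎

### 5.6 Sample Variance

**Proposition 5.7.** *With probability at least $1-\delta/2$ over the mini-batches,*
$$\Delta_J^2\lesssim\frac{\mathcal N(\lambda)+\Lambda^2}{n}\log\frac2\delta.$$

*Proof.* **Step 1: contraction.** We have $U^*U=Z\mathcal TZ^*$ and $Z\mathcal SZ^*=\mathbf K^2$. Thus (5.6) gives $\pm(U^*U-\mathbf K^2)\preceq\frac13(\mathbf K^2+\mu\mathbf K)$. Let
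$$\mathbf P=(\mathbf K+\lambda I)(\mathbf K+\mu I)=\mathbf K^2+\mu\mathbf K+\lambda\mathbf D.$$
Using $\mu\mathbf K\preceq\lambda\mathbf D$, we get $\frac13\mathbf P\preceq\mathbf H\preceq\frac43\mathbf P$. Both solvers are functions of $\mathbf K$, so (2.1) gives $\frac14\mathbf P^{-1}\preceq\mathbf B_\lambda\mathbf B_\mu\preceq\mathbf P^{-1}$. Consequently,
$$\tfrac1{16}I\preceq\Theta:=\tfrac34\mathbf H^{1/2}\mathbf B_\lambda\mathbf B_\mu\mathbf H^{1/2}\preceq I.$$

Fix an epoch $j$. Put $\mathbf d_t=\mathbf H^{1/2}(\mathbf a_t-\mathbf c_j^*)$ and $\mathbf v(x)=\mathbf H^{-1/2}\mathbf k(x)$. Since $\mathcal I^*f_\rho=\mathcal I^*f_{\mathcal H}$, the conditional mean of the bracket in (2.2) is
$$\mathbf H(\mathbf a_{t-1}-\mathbf c_j^*)-\lambda\mathbf D(\mathbf c_{j-1}-\mathbf c_{j-1}^*).$$
Let $\xi_t$ be the batch average of $(f_{\mathbf a_{t-1}}(x)-y)\mathbf v(x)$ minus its conditional mean. Then
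$$\mathbf d_t=(I-\Theta)\mathbf d_{t-1}+\lambda\Theta\mathbf H^{-1/2}\mathbf D(\mathbf c_{j-1}-\mathbf c_{j-1}^*)-\Theta\xi_t.$$
Because $\lambda\mathbf D\preceq\mathbf H$, this implies
$$\|\mathbf d_t\|\le\tfrac{15}{16}\|\mathbf d_{t-1}\|+\Delta_{j-1}+\|\xi_t\|. \tag{5.10}$$

**Step 2: noise.** By (5.8) and $U\mathbf H^{-1}U^*=\tilde{\mathcal L}\tilde{\mathcal L}_\lambda^{-1}$,
$$\|\mathbf v\|^2\le\frac1\lambda,\qquad\mathbb E\,\mathbf v\mathbf v^\top\preceq I,\qquad\mathbb E\|\mathbf v\|^2=\operatorname{tr}(\tilde{\mathcal L}\tilde{\mathcal L}_\lambda^{-1})\le\mathcal N(\lambda).$$
Decompose
$$(f_{\mathbf a_{t-1}}(x)-y)\mathbf v=(\mathbf d_{t-1}^\top\mathbf v)\mathbf v-e_j(x)\mathbf v-(y-f_{\mathcal H}(x))\mathbf v.$$
Given the past, the three terms satisfy the moment condition of Lemma 5.1 with the following respective pairs $(\sigma,B)$:
$$\Big(\frac{\|\mathbf d_{t-1}\|}{\sqrt\lambda},\frac{\|\mathbf d_{t-1}\|}\lambda\Big),\qquad\Big(C\Lambda,\frac{C\Lambda}{\sqrt\lambda}\Big),\qquad\Big(2M\sqrt{\mathcal N(\lambda)},\frac{2M}{\sqrt\lambda}\Big).$$
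The second pair uses Proposition 5.6, and the third uses Assumption 2. The sum of the terms satisfies the condition with three times the largest $\sigma$ and three times the largest $B$.

Set $u_t=\log(8J/\delta)+T-t$, so that $u_t\lesssim\ell$. We have $b_t\ge n/(128JT)$ and $n\lambda\ge C\ell^2$. Hence $u_t/(\lambda b_t)$ is below any prescribed constant when $C$ is large enough. Lemma 5.1 then gives, with conditional probability at least $1-2e^{-u_t}$,
$$\|\xi_t\|\le\tfrac1{32}\|\mathbf d_{t-1}\|+C\sqrt{\frac{(\mathcal N(\lambda)+\Lambda^2)u_t}{b_t}}. \tag{5.11}$$
Since $J\sum_t2e^{-u_t}\le\delta/2$, this holds at all steps of all epochs with probability at least $1-\delta/2$.

**Step 3: summation.** By (5.9),
$$\|\mathbf d_0\|\le\Delta_{j-1}+\|\mathbf H^{-1/2}U^*e_{j-1}\|\le\Delta_{j-1}+R.$$
Insert (5.11) into (5.10) and iterate. Using $\theta^T\le1/n$ and $b_t\ge n\theta^{T-t}/(128J)$, we obtain
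$$\Delta_j\le33\Delta_{j-1}+\frac Rn+C\sqrt{\frac{\mathcal N(\lambda)+\Lambda^2}n}\ \sum_{i\ge0}\theta^{i/2}\sqrt{\log\frac{8J}\delta+i}.$$
The series is $\lesssim\sqrt{\log(2/\delta)}$. Since $\Delta_0=0$ and $J$ depends only on $\zeta$, the claim follows. ∎

### 5.7 Deriving Total Error Bounds

*Proof of Theorem 3.2.* The method reads at most $n_0+33n/128+JT$ examples. This is at most $n$ when $n\mu\ge C\ell^2$. The mini-batches are independent of the dictionary, so the conclusions of Propositions 5.5–5.7 hold together with probability at least $1-\delta$. Substitute them into (5.7). For $\zeta\ge0$ we have $\Lambda=1$, which gives (3.1). For $\zeta<0$ we use, in addition,
$$\frac{\Lambda^2}n\log\frac2\delta=\lambda^{2\zeta+1}\,\frac{\log(2/\delta)}{n\lambda}\lesssim\lambda^{2\zeta+1}.$$
The costs were computed in Subsection 2.3. ∎

*Proof of Corollaries 3.3 and 3.4.* We have $\mu_n^2\le\lambda_n^{2r}=\lambda_n^{-\gamma}/n$ and $\mu_n^{-\gamma}=m_n$. This gives the error and memory bounds of Corollary 3.3. If $r\ge1/2$, then $(1+\gamma)\max(1,r)\le2r+\gamma$. Hence $m_n/\mu_n\le n$, and (2.3) gives the time bound.

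For Corollary 3.4, take
$$\mu=\max\big\{\mu_n,\ (120C_0(c_\gamma+1)\ell/s)^{1/\gamma}\big\},\qquad\lambda=\max\{\lambda_n,\mu\}$$
in (3.1) and (3.2). ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $\zeta=0$ and $\mathcal N(\lambda)\le1/\lambda$. ∎

### 5.8 Lower Bounds

Both constructions use a nonsingular kernel on a finite set. Thus $f_{\mathcal H}=f_\rho$, and the excess risk of any predictor is its squared $L^2_\rho$ distance to $f_\rho$.

*Proof of Theorem 3.5, Part I.* Let $k=8s$ and $\sigma=k^{-1/\gamma}$, so that $k\sigma\le1$. On $X=\{1,\dots,k\}$ define
$$K(i,j)=\tfrac12+\tfrac12k\sigma\,\mathbf 1\{i=j\}.$$
Give mass $3/(2k)$ to each point in the first half of $X$ and $1/(2k)$ to each point in the second half. Then
$$(\mathcal Lf)(i)=\tfrac12\int f\,d\rho_X+d_if(i),$$
where $d_i=3\sigma/4$ on the first half and $d_i=\sigma/4$ on the second.

The largest eigenvalue $\sigma_1$ lies in $[1/2,1]$. All other eigenvalues are at most $\sigma$, because $\mathcal L$ is a rank-one perturbation of the diagonal part. Therefore $\mathcal N(\lambda)\le(1+k\sigma^\gamma)\lambda^{-\gamma}=2\lambda^{-\gamma}$.

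We take $y=f_\rho(x)$ with $f_\rho=\mathcal L^rg$, where $g$ is an eigenfunction with $|g|\le1$. Such a problem belongs to $\mathcal P$.

- If $r\le1$, let $g=1$ on the first quarter of $X$, $g=-1$ on the second quarter, and $g=0$ elsewhere. Its eigenvalue is $3\sigma/4$. The values of $f_\rho$ on the two quarters differ by $\Delta=2(3\sigma/4)^r$.
- If $r>1$, let $g$ be the top eigenfunction. The eigenvalue equation says that $(\sigma_1-d_i)g(i)$ is constant, so we may take $g(i)=1/(4(\sigma_1-d_i))\in(0,1]$. The values of $f_\rho=\sigma_1^rg$ on the two halves differ by $\Delta\ge2^{-r}\sigma/8$.

In each case, $f_\rho$ is constant on each of two groups of at least $2s$ points, and the two values differ by $\Delta$. A predictor (3.3) is constant outside $\{\tilde x_1,\dots,\tilde x_s\}$. Each group has at least $s$ points outside this set, and they have total mass at least $1/16$. The excess risk is therefore at least $\Delta^2/32\ge c\,s^{-2\min(r,1)/\gamma}$. ∎

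*Proof of Theorem 3.5, Part II.* Put $\vartheta=\sqrt{8\varepsilon}$. Let $k$ be the largest even integer with $(2k)^{-r/\gamma}\ge\vartheta$. For small $c$, we have $\vartheta\le1/2$, $k\ge2$, and $k$ is of order $\varepsilon^{-\gamma/(2r)}$.

An input is a uniformly distributed pair $x=(\nu,z)$, with a *class* $\nu\in\{1,\dots,k\}$ and a *sign* $z\in\{\pm1\}$. Let $\sigma=(2k)^{-1/\gamma}$ and $K(x,x')=2k\sigma\mathbf 1\{x=x'\}$. Then $\mathcal L=\sigma I$ and $\mathcal N(\lambda)\le\lambda^{-\gamma}$.

For $\omega\in\{\pm1\}^k$, let $y\in\{\pm1\}$ have conditional mean $\vartheta\omega_\nu z$. Since $\vartheta\le\sigma^r$, all these problems belong to $\mathcal P$. Under each of them, $(\nu,y)$ is uniform and $\mathbb E[z|\nu,y]=\vartheta\omega_\nu y$. Let $Q$ and $s$ be the learner's budgets for requests and kept inputs. Diagonal requests return a constant and may be ignored.

**Step 1: few inputs are exposed.** Call a request $(i,j)$ a *collision* if $\nu_i=\nu_j$. Declare an input *exposed* once it has taken part in a collision or in $k/2$ requests. The *history* consists of the learner's random seed, all outputs, the requests so far, which of them were collisions, and the values of the exposed inputs. It determines every answer received so far, and hence the next request.

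Suppose that the next request involves an unexposed input $i$. Condition on the history and on all other inputs. The only constraint on $x_i$ is that $\nu_i$ differs from the classes of its earlier partners, of which there are fewer than $k/2$. Since $\nu_i$ is independent of $y_i$, it is uniform on the remaining classes. The request is thus a collision with probability at most $2/k$.

Collisions therefore expose at most $4Q/k$ inputs in expectation. At most $4Q/k$ inputs take part in $k/2$ requests. At the end, expose the kept inputs as well. If $n_\nu$ is the number of exposed inputs of class $\nu$, then for every $\omega$,
$$\sum_\nu\mathbb E_\omega n_\nu\le8Q/k+s.$$

**Step 2: testing the coordinates of $\omega$.** Let $P_\omega$ be the law of the record consisting of the seed, all outputs, all classes, and the signs of the exposed inputs in order of exposure. This record determines the predictor $f$ as a function on $X$.

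The law of the seed, outputs and classes does not depend on $\omega$. Given these, the signs are independent, and the next input to be exposed is determined by the preceding part of the record. Let $\omega^\nu$ be $\omega$ with coordinate $\nu$ flipped. The chain rule for relative entropy gives
$$\mathrm{KL}(P_\omega\|P_{\omega^\nu})=\mathbb E_\omega[n_\nu]\;\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2\,\mathbb E_\omega n_\nu.$$
The average over $\nu$ and $\omega$ is at most $32\varepsilon(8Q/k^2+s/k)$. This is at most $1/2$ when $c$ is small. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_\omega$ and $P_{\omega^\nu}$ is at most $1/2$.

Estimate $\omega_\nu$ by the sign of $f(\nu,1)-f(\nu,-1)$, breaking ties in a fixed way. Let $\eta\in[0,1]$ be the fraction of wrong estimates. The two-point testing bound gives $\mathbb E_\omega\eta\ge1/4$ on average over $\omega$, and hence for some $\omega$. For that $\omega$, we have $\Pr(\eta\ge1/8)\ge1/8$.

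Each wrong estimate contributes at least $\vartheta^2/k$ to $\|f-f_\rho\|_\rho^2$. With probability at least $1/8$, the excess risk is therefore at least $\vartheta^2/8=\varepsilon$. ∎
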